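# An exact minimax constant for density estimation under a pointwise Lipschitz condition of growing order

Claude

*Autonomous unpublished manuscript*

Mynbaev and Martins-Filho (2010) bound the bias of a kernel density estimator at a point $x$ through a Lipschitz condition of order $2k$ on the centred differences at $x$. We find the asymptotic minimax mean squared error at $x$, among all estimators, for uniformly bounded continuous densities that satisfy this condition with a given constant at $x$. The order $k$ tends to infinity slowly with the sample size, and the Lipschitz constant must not be too small relative to the bound on the density. The risk is asymptotically $\pi/2$ times the minimax risk under the corresponding bound on the derivative of order $2k$. It is attained by the Mynbaev–Martins-Filho estimator with suitable signed, possibly unbounded, seed kernels, and by no sequence of nonnegative seeds. The proof involves the zeros of the Riemann zeta function but uses no unproved hypothesis. We also show that the Cauchy seed, and every Student seed with at most two degrees of freedom, gives a positive estimator for all $k$.

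**Keywords:** kernel density estimation; Lipschitz conditions; minimax lower bounds; seed kernels

*AMS Classification codes:* 62G07, 62G20, 62C20

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $\mathbb R$ and that $f(x)$ is to be estimated at a given point $x$. For a natural number $k$ write $\Delta_t^{2k}f(x)=\sum_{s=-k}^k(-1)^{s+k}\binom{2k}{k+s}f(x+st)$. Mynbaev and Martins-Filho (2010), henceforth MM, replace the customary bound on $f^{(2k)}$ by the Lipschitz condition

$$|\Delta_t^{2k}f(x)|\le Ht^{2k}\quad\text{for }|t|\le\varepsilon. \tag{1}$$

Put $b_k=\binom{2k}{k}$ and $\lambda_{k,s}=(-1)^{s+1}\binom{2k}{k+s}/b_k$. From a seed, that is, an integrable function $K$ with integral one, they construct

$$M_k(y)=\sum_{s=1}^k\frac{\lambda_{k,s}}{s}\Big(K\Big(\frac ys\Big)+K\Big(-\frac ys\Big)\Big),\qquad \hat f_k(x)=\frac1{nh}\sum_{j=1}^nM_k\Big(\frac{X_j-x}{h}\Big). \tag{2}$$

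Their Theorem 6 gives bias $O(h^{2k})$ and variance $O((nh)^{-1})$. They impose Equation (1) at every point, but $H$ and $\varepsilon$ may vary freely from point to point, and only their values at $x$ enter the bias bound at $x$. This leaves open whether another estimator can do better under Equation (1), which seed should be used, and whether giving up differentiability has a statistical cost.

These are questions about constants, since the rate $n^{-4k/(4k+1)}$ cannot be improved (Farrell 1972). Sacks and Ylvisaker (1981) found optimal kernels under a one-point condition on the Taylor remainder. Donoho and Liu (1991) showed that linear estimators are nearly minimax over convex classes, and Takatsu and Kuchibhotla (2024) give local lower bounds for differentiable densities. Exact constants among all estimators are known for classes of entire or analytic densities (Ibragimov and Khas'minskii 1982; Golubev and Levit 1996). The kernels $M_k$ have been extended to derivative estimation (Mynbaev, Martins-Filho, and Aipenova 2016), but we know of no sharp lower bound under Equation (1).

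We determine the constant as $k\to\infty$. Consider continuous densities bounded by $A$, and let

$$r_n=H^{2/(4k+1)}(A/n)^{4k/(4k+1)}.$$

Under the growth conditions in Equation (3) below, we show that: (a) the minimax risk under Equation (1) is asymptotic to $r_n/2$, against $r_n/\pi$ under the assumption $|f^{(2k)}|\le H$; (b) the value $r_n/2$ is attained by $\hat f_k$ with signed seeds that depend on $k$ and need not be bounded; (c) nonnegative seeds cannot attain it, although the uniform seed achieves $r_n\ln2$. For fixed $k$, the Gaussian seed used by MM has asymptotic maximal risk at least a multiple of $\sqrt k\,r_n$.

The constant $1/\pi$ is what the theory for entire densities suggests, and we prove it only for comparison. The main result is the larger constant $1/2$. We also settle two questions of MM about the positivity of $M_k$.

Section 2 constructs the least favourable functions and the optimal seeds. Section 3 derives the minimax risk from them. Section 4 treats nonnegative seeds, and Section 5 lists what remains open.

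## 2. Lipschitz classes, least favourable functions and optimal seeds

### 2.1. *Lipschitz classes*

We take $x=0$ and fix $A,\varepsilon>0$. Let $\mathcal L$ be the class of continuous densities $f\le A$ that satisfy Equation (1) at $0$. Let $\mathcal D$ be the class of densities $f\le A$ with a continuous derivative of order $2k$ such that $|f^{(2k)}|\le H$ on $\mathbb R$. Then $\mathcal D\subset\mathcal L$ by Equation (7) of MM. For either class put

$$R_n(\mathcal F)=\inf_T\sup_{f\in\mathcal F}E_f(T-f(0))^2,$$

where $T$ runs over all estimators. Define $w_n=(A/(nH^2))^{1/(4k+1)}$, so that $r_n=A/(nw_n)$. Unless stated otherwise, risks are evaluated along an arbitrary sequence of triples $(n,k,H)$ with

$$H\ge A(2\pi A)^{2k},\qquad k\to\infty,\qquad kw_n\to0,\qquad nw_n\to\infty. \tag{3}$$

The first condition ensures that the classes contain densities of height close to $A$. The last two hold once $n$ is large enough in terms of $k$ and $H$. For example, Equation (3) holds if $H=A\Lambda^{2k}$ with fixed $\Lambda\ge2\pi A$, $k\to\infty$ and $k\ln k=o(\ln n)$.

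The letters $C$ and $c$ denote positive constants that do not depend on $n$, $k$ or $H$. We shall use the bounds $4^k/(2k+1)\le b_k\le4^k$. Symmetrising a seed does not change $M_k$, so all seeds are taken to be even.

### 2.2. *The associated Dirichlet polynomials*

For an even function $g$ and complex $p$ put

$$T_kg(t)=2\sum_{s=1}^k\lambda_{k,s}\,g(st),\qquad P_k(p)=2\sum_{s=1}^k\lambda_{k,s}\,s^p.$$

Then

$$\Delta_t^{2k}g(0)=(-1)^kb_k\big(g(0)-T_kg(t)\big),\qquad T_k|t|^p=P_k(p)|t|^p\quad(t\ne0). \tag{4}$$

Thus $T_k$ annihilates $|t|^p$ at every zero of $P_k$. Complex roots play a similar role in the theory of generalised Riemann derivatives (Fejzić 2025).

Write $K^*(p)=\int_{\mathbb R}|t|^pK(t)\,dt$ for the Mellin transform. Equation (2) gives $M_k^*=P_kK^*$. On the line $p=-\frac12+i\tau$ define the probability measure $d\nu=d\tau/(2\pi(\frac14+\tau^2))$. For even $M\in L_2$, Plancherel's theorem reads

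$$\|M\|_2^2=\frac12\int|(p+1)M^*(p)|^2\,d\nu. \tag{5}$$

Let $\eta(z)=\sum_{s\ge1}(-1)^{s+1}s^{-z}=(1-2^{1-z})\zeta(z)$ for $\operatorname{Re}z>0$. The locally uniform convergence in the next theorem is due to Biane, Pitman, and Yor (2001).

**Theorem 1** (a) *As $k\to\infty$, $P_k(p)\to2\eta(-p)$ locally uniformly in $\operatorname{Re}p<0$, and also in $L_2(\nu)$. For the uniform seed on $[-1,1]$, $\|M_k\|_2^2\to2\ln2$.*

(b) *Fix a natural number $r$. For each $k\ge2$ the strip $r+1\le\operatorname{Re}p\le r+2$ contains a polygonal path $\Gamma$, along which $\operatorname{Im}p$ runs from $-\infty$ to $\infty$, such that*

$$|P_k(p)|\ge k^{-C}\ \text{ on }\Gamma,\qquad \int_\Gamma|p|^{-2}|dp|\le C.$$

*Here $C$ depends only on $r$.*

*Proof* (a) The numbers $|\lambda_{k,s}|\le1$ decrease in $s$ and tend to $1$ for fixed $s$. Put $\lambda_{k,k+1}=0$ and let $\eta_N$ be the $N$th partial sum of $\eta$. Summation by parts gives

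$$P_k(p)=2\sum_{N=1}^k\big(|\lambda_{k,N}|-|\lambda_{k,N+1}|\big)\eta_N(-p).$$

The weights are nonnegative, each tends to $0$, and their sum tends to $1$. Since $\eta_N\to\eta$ locally uniformly, the first assertion follows.

For the uniform seed, $K^*(p)=1/(p+1)$ and $M_k(y)=\sum_{s\ge|y|}\lambda_{k,s}/s$, with $s$ restricted to $1,\dots,k$. This alternating sum is at most $\min(1,1/|y|)$ in absolute value. It converges pointwise because $P_k(-1)$ converges, and hence it converges in $L_2$. By Equation (5), $P_k$ converges in $L_2(\nu)$.

The sums obtained by replacing $\lambda_{k,s}$ with $(-1)^{s+1}$ have the same bound and the same limit. Their squared norms are

$$2\sum_{s,s'\le k}\frac{(-1)^{s+s'}}{\max(s,s')}=2\sum_{s\le k}\frac{(-1)^{s+1}}s\to2\ln2.$$

(b) We use the minimum modulus theorem (Levin 1980, Chapter I, Theorem 11) in the following form. For $R>0$ there is $C_R$ such that every entire function $F$ with $F(0)=1$ satisfies

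$$\ln|F(z)|\ge-C_R\ln\max_{|z'|=2eR}|F(z')|$$

for $|z|\le R$, outside a family of discs whose diameters sum to at most $1/2$.

For every integer $j$,

$$|P_k(-2+ij)|\ge2\lambda_{k,1}\Big(1-\sum_{s\ge2}s^{-2}\Big)>\frac13,$$

while $|P_k(p)|\le2k^{1+\max(\operatorname{Re}p,0)}$ everywhere. Apply the theorem to $P_k(-2+ij+z)/P_k(-2+ij)$ with $R=r+6$. It shows that $|P_k|\ge k^{-C}$ on the rectangle $r+1\le\operatorname{Re}p\le r+2$, $j\le\operatorname{Im}p\le j+2$, outside the exceptional discs.

Choose $\sigma_j\in[r+1,r+2]$ and $\tau_j\in[j,j+1)$ so that the lines $\operatorname{Re}p=\sigma_j$ and $\operatorname{Im}p=\tau_j$ miss these discs. The $j$th piece of $\Gamma$ goes horizontally from $\sigma_{j-1}+i\tau_j$ to $\sigma_j+i\tau_j$ and then vertically to $\sigma_j+i\tau_{j+1}$. It lies in the $j$th rectangle, avoids its discs, and has length at most $3$. ■

### 2.3. *Functions with vanishing differences*

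Fix $\delta>0$. Choose a smooth even probability density $\varphi$, supported in $[-\Omega,\Omega]$ for some $\Omega<\pi$, with $2\pi\|\varphi\|_2^2\le1+\delta$. Put

$$G(t)=\int\varphi(\omega)\cos(\omega t)\,d\omega.$$

Then $G(0)=1$, $|G|\le1$ and $\|G\|_2^2\le1+\delta$. The next theorem shows that a negligible change in $G$ makes its differences at the origin vanish for a whole interval of steps.

**Theorem 2** *Fix $\delta>0$ and an integer $r\ge2$. For all large $k$ there is a real even function $g_k\in C^r(\mathbb R)$, infinitely differentiable away from $0$ and supported in $[-2k,2k]$, such that $g_k(0)=1$, $|g_k|\le2$ and*

$$\Delta_t^{2k}g_k(0)=0\quad\text{for all }|t|\le1. \tag{6}$$

*Moreover, $\|g_k-G\|_2\to0$ as $k\to\infty$.*

*Proof* Choose $t_1\in(1,2]$ with $\Omega t_1<\pi$, and put $q=\sin(\Omega t_1/2)<1$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $(-t_1,t_1)$. Applying Equation (4) to cosines, we obtain

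$$e_k(t):=\chi(t)\big(1-T_kG(t)\big)=\chi(t)\frac{4^k}{b_k}\int\varphi(\omega)\sin^{2k}(\omega t/2)\,d\omega.$$

For $0<t\le t_1$ and $|\omega|\le\Omega$ we have $|\sin(\omega t/2)|\le\min(q,\pi t/2)$. Therefore, if $2k\ge r+5$,

$$|e_k^{(j)}(t)|\le Ck^3q^{2k}t^{r+3},\qquad j=0,1,2,\quad t>0.$$

The function $Q(p)=\int_0^\infty e_k(t)t^{-p-1}dt$ is analytic for $\operatorname{Re}p<2k$. Integration by parts gives

$$p^jQ(p)=\int_0^\infty\Big[\Big(t\frac d{dt}\Big)^je_k(t)\Big]t^{-p-1}dt.$$

Taking $j=2$, we find that in the strip of Theorem 1(b)

$$|Q(p)|\le Ck^3q^{2k}|p|^{-2}. \tag{7}$$

Since $e_k(t)/t^{2k}$ is smooth, every $j$ is admissible. So for fixed $k$, $Q$ decays in the strip faster than any power of $|p|$.

Define $u(0)=0$ and

$$u(t)=\operatorname{Re}\frac1{2\pi i}\int_\Gamma\frac{Q(p)}{P_k(p)}|t|^p\,dp,\qquad t\ne0.$$

Differentiation under the integral shows that $u$ is smooth away from $0$ and that $u^{(j)}(t)=O(|t|^{r+1-j})$ as $t\to0$. Hence $u\in C^r(\mathbb R)$. By Equation (4), Cauchy's theorem and Mellin inversion, for $t>0$,

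$$T_ku(t)=\operatorname{Re}\frac1{2\pi i}\int_\Gamma Q(p)t^p\,dp=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}p=r+1}Q(p)t^p\,dp=e_k(t).$$

Theorem 1(b) and Equation (7) give

$$\sup_{|t|\le2k}|u(t)|\le Ck^Cq^{2k}. \tag{8}$$

Set $g_k(t)=\chi(t/k)(G(t)+u(t))$. If $|t|\le1$, the cut-off equals $1$ at $t,2t,\dots,kt$, so

$$T_kg_k(t)=T_kG(t)+e_k(t)=1=g_k(0).$$

This is Equation (6). The remaining assertions follow from Equation (8), whose right-hand side is exponentially small. ■

### 2.4. *Seeds with minimal variance*

If a seed is supported in $[-1,1]$, Equation (6) gives $\int M_kg_k=\int K\,T_kg_k=1$. By the Cauchy–Schwarz inequality, any sequence of such seeds has $\liminf\|M_k\|_2\ge1$. We now show that this bound is sharp.

We need three published results.

(i) Szegő's theorem (Grenander and Szegő 1958, Chapter 3). If $W\ge0$ is integrable on the unit circle with normalised arc length, the infimum of $\int|\Pi|^2W$ over polynomials with $\Pi(0)=1$ is $\exp\int\ln W$.

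(ii) The formula of Balazard, Saias, and Yor (1999):

$$\frac1{2\pi}\int_{\mathbb R}\frac{\ln|\zeta(\frac12+i\tau)|}{\frac14+\tau^2}\,d\tau=\Sigma,\qquad \Sigma:=\sum_{\operatorname{Re}\rho>1/2}\ln\Big|\frac\rho{1-\rho}\Big|<\infty.$$

The sum is over the zeros of $\zeta$, counted with multiplicity.

(iii) The function $\zeta$ has no zeros with real part at least $1$. It has zeros with real part in $(0,1)$, and these are preserved, with multiplicities, by $\rho\mapsto\bar\rho$ and $\rho\mapsto1-\rho$ (Titchmarsh 1986, Chapters 2 and 3).

The first step below is a variant of a computation of Burnol (2001) for the Nyman–Beurling closure problem (Beurling 1955). The second step cancels the contribution of any zeros off the critical line.

**Theorem 3** *For every $\delta>0$ there are real even seeds $K_k$, defined for all large $k$ and supported in $[-1,1]$, such that $\sup_k\|K_k\|_1<\infty$ and the corresponding kernels satisfy $\limsup_{k\to\infty}\|M_k\|_2^2\le1+\delta$.*

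*Proof* *Step 1.* The map $p\mapsto p/(p+1)$ takes the half-plane $\operatorname{Re}p>-\frac12$ onto the unit disc. It fixes $0$ and carries $\nu$ to normalised arc length. On the boundary line,

$$W(p):=|2\eta(-p)|^2=8\,|1-2^{-1-p}|^2\,|\zeta(-p)|^2,$$

and $W\in L_1(\nu)$ by Theorem 1(a). The function $\ln|1-2^{-1-p}|$ is bounded and harmonic in the closed half-plane. Its $\nu$-integral is therefore its value $-\ln2$ at $p=0$. By (ii), $\int\ln W\,d\nu=\ln2+2\Sigma$. By (i), there is a polynomial $\Pi$ with $\Pi(0)=1$ and

$$\frac12\int W(p)\Big|\Pi\Big(\frac p{p+1}\Big)\Big|^2d\nu\le(1+\delta)^{1/2}e^{2\Sigma}. \tag{9}$$

As $W(\bar p)=W(p)$, convexity allows us to average $\Pi(z)$ with $\overline{\Pi(\bar z)}$. So we may take the coefficients real.

*Step 2.* Choose finitely many zeros $\rho_1,\dots,\rho_J$ with real part greater than $\frac12$, listed with full multiplicity and closed under conjugation, such that

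$$\prod_{j=1}^J\Big|\frac{1-\rho_j}{\rho_j}\Big|^2\le(1+\delta)^{1/2}e^{-2\Sigma}. \tag{10}$$

If there are no such zeros, take $J=0$. By (iii), the points $\rho_j-1$ lie in the strip $-\frac12<\operatorname{Re}p<0$ and are zeros of $\eta(-p)$ with the same multiplicities. By Theorem 1(a) and Hurwitz's theorem, for large $k$ the function $P_k$ has zeros $p_{k,j}\to\rho_j-1$. Counted with multiplicity, these are again closed under conjugation. Define

$$F_k(p)=\frac1{p+1}\,\Pi\Big(\frac p{p+1}\Big)\prod_{j=1}^J\frac{1+p/(1+\bar p_{k,j})}{1-p/p_{k,j}}.$$

This rational function has real coefficients, vanishes at infinity, and satisfies $F_k(0)=1$.

Fix a positively oriented rectangle in a half-plane $\operatorname{Re}p\le-c<0$ that has $-1$ and all the points $\rho_j-1$ in its interior. Integrating round it, put

$$K_k(t)=\frac1{4\pi i}\oint F_k(p)|t|^{-1-p}\,dp\quad\text{for }0<|t|<1,$$

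and $K_k(t)=0$ otherwise. A partial fraction $(p-p_0)^{-l-1}$ of $F_k$ contributes $|t|^{-1-p_0}\ln^l(1/|t|)/(2\,l!)$ on $|t|<1$. For $\operatorname{Re}p>\operatorname{Re}p_0$, the Mellin transform of this function is that same partial fraction. Thus $K_k$ is real, $K_k^*=F_k$ for $\operatorname{Re}p\ge0$, and $\int K_k=1$. For large $k$ the $F_k$ are uniformly bounded on the contour. Hence $|K_k(t)|\le C|t|^{c-1}$ and $\|K_k\|_1\le C$.

*Step 3.* For $0<|y|<1$, Equation (2) gives

$$M_k(y)=\frac1{4\pi i}\oint P_k(p)F_k(p)|y|^{-1-p}\,dp.$$

The zeros of $P_k$ cancel all poles except the one at $-1$. So $M_k$ is a polynomial in $\ln|y|$ on this set. It is bounded for $|y|\ge1$ and vanishes for $|y|>k$. Consequently $M_k\in L_2$, and by analytic continuation $M_k^*=P_kF_k$ throughout $\operatorname{Re}p>-1$.

On the line $\operatorname{Re}p=-\frac12$ we have $|p+1+\bar p_{k,j}|=|p-p_{k,j}|$. Equation (5) therefore yields

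$$\|M_k\|_2^2=\prod_{j=1}^J\Big|\frac{p_{k,j}}{1+p_{k,j}}\Big|^2\cdot\frac12\int|P_k(p)|^2\Big|\Pi\Big(\frac p{p+1}\Big)\Big|^2d\nu.$$

The factor involving $\Pi$ is bounded on the line. By Theorem 1(a), this expression converges to the product of the left-hand sides of Equations (9) and (10), which is at most $1+\delta$. ■

## 3. Asymptotic minimax risk

We begin with the lower bounds, which apply to every estimator.

**Theorem 4** *Under Equation (3),*

$$\text{(a)}\quad\liminf\frac{R_n(\mathcal L)}{r_n}\ge\frac12,\qquad\qquad\text{(b)}\quad\liminf\frac{R_n(\mathcal D)}{r_n}\ge\frac1\pi.$$

*For any fixed $r\ge2$, part (a) remains true if $\mathcal L$ is restricted to densities in $C^r(\mathbb R)$ that are infinitely differentiable away from $0$.*

*Proof* (a) Fix $\delta>0$ and $a\in(0,A)$. Consider the density

$$f_0(y)=a\Big(\frac{\sin\pi ay}{\pi ay}\Big)^2=a\int_{-1}^1(1-|v|)e^{2\pi iavy}\,dv.$$

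It satisfies $f_0\le f_0(0)=a$ and $|f_0^{(2k)}|\le a(2\pi a)^{2k}/6\le H/6$.

Take $g_k$ from Theorem 2 and put $L=2\cdot4^k$. Then $|\Delta_t^{2k}g_k(0)|\le Lt^{2k}$ for all $t$. For $|t|\le1$ this is Equation (6), and for $|t|>1$ it follows from $|g_k|\le2$. Let

$$m=\min\{k,(nw_n)^{1/2}\},\qquad h=(4mL^2)^{1/(4k+1)}w_n,\qquad\theta_0=\frac{Hh^{2k}}{2L}. \tag{11}$$

Then $m\to\infty$, $h\sim2w_n$ and $\theta_0^2=mA/(nh)\to0$. For $|\theta|\le\theta_0$ define

$$f_\theta(y)=(1-\theta\gamma)f_0(y)+\theta g_k(y/h),\qquad\gamma=h\int g_k.$$

By the Cauchy–Schwarz inequality, $\gamma^2\le Ckh^2=o(h)$.

The support of $g_k(\cdot/h)$ shrinks to $0$, because $kh\to0$. On this support $f_\theta\to a$ uniformly, and elsewhere $f_\theta=(1+o(1))f_0$. Thus, eventually, every $f_\theta$ is a continuous density bounded by $A$, with $f_\theta\ge f_0/2$. Also

$$|\Delta_t^{2k}f_\theta(0)|\le\big(H/3+\theta_0Lh^{-2k}\big)t^{2k}\le Ht^{2k}.$$

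So $f_\theta\in\mathcal L$, and $f_\theta$ has the smoothness stated in the theorem. Uniformly in $\theta$, the Fisher information satisfies

$$I(\theta)=\int\frac{(g_k(y/h)-\gamma f_0(y))^2}{f_\theta(y)}\,dy\le(1+\delta+o(1))\frac ha.$$

The van Trees inequality with prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ states that every estimator of $\theta$ has maximal mean squared error at least $(n\sup I+\pi^2/\theta_0^2)^{-1}$ (Gill and Levit 1995). Since $f_\theta(0)=a+(1-a\gamma)\theta$,

$$R_n(\mathcal L)\ge\frac{(1-a\gamma)^2}{n\sup I+\pi^2nh/(mA)}\ge(1+o(1))\frac{a}{(1+\delta)\,2nw_n}.$$

It remains to let $a\uparrow A$ and $\delta\downarrow0$.

(b) Let $\chi_k$ be the convolution of the indicator of $[-(2k+1)/\delta,(2k+1)/\delta]$ with $2k+1$ copies of the uniform density on $[-1/\delta,1/\delta]$. Then $\chi_k\in C^{2k}$, $\chi_k(0)=1$, and $|\chi_k^{(j)}|\le\delta^j$ for $0\le j\le2k$. Its support lies in $[-Ck,Ck]$. Since $|G^{(j)}|\le\pi^j$, Leibniz's rule gives $|(\chi_kG)^{(2k)}|\le(\pi+\delta)^{2k}$.

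Repeat the proof of (a) with $g_k=\chi_kG$ and $L=(\pi+\delta)^{2k}$. Now $f_\theta\in\mathcal D$ and $h\sim(\pi+\delta)w_n$, which gives (b). ■

The densities used in part (a) satisfy the Lipschitz conditions of orders $2$ and $2k$ at every point. They therefore meet all the assumptions on $f$ in Theorem 6 of MM. As in that theorem, the constants at other points are not required to be uniformly bounded.

For the upper bounds we write $B$ for bias and $V$ for variance. Theorem 3 of MM gives, for bounded $f$,

$$B(\hat f_k(0))=\frac{(-1)^{k+1}}{b_k}\int K(t)\,\Delta_{ht}^{2k}f(0)\,dt. \tag{12}$$

If $f\le A$, an estimator with kernel $M$ and bandwidth $h$ has variance at most $A\|M\|_2^2/(nh)$.

**Theorem 5** *Under Equation (3),*

$$R_n(\mathcal L)\sim\frac{r_n}2,\qquad R_n(\mathcal D)\sim\frac{r_n}\pi,\qquad\frac{R_n(\mathcal L)}{R_n(\mathcal D)}\to\frac\pi2.$$

*The first value is attained by $\hat f_k$ with a bandwidth $h\sim2w_n$ and a suitable sequence of integrable seeds supported in $[-1,1]$.*

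*Proof* Use the seeds of Theorem 3 with $h=(b_k^2/k)^{1/(4k+1)}w_n\sim2w_n$. Eventually $h\le\varepsilon$. Equations (1) and (12) then give, uniformly over $\mathcal L$,

$$B(\hat f_k(0))^2\le\frac{\|K_k\|_1^2H^2h^{4k}}{b_k^2}\le\frac{CA}{knh},\qquad V(\hat f_k(0))\le\frac{A\|M_k\|_2^2}{nh}. \tag{13}$$

The maximal risk is at most $(1+\delta+o(1))r_n/2$. Letting $\delta\to0$ sufficiently slowly along the sequence, we match Theorem 4(a).

For $\mathcal D$, let $\phi$ be smooth and even, with $0\le\phi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-1-\delta,1+\delta]$. The kernel $M$ with Fourier transform $\phi$ has $\|M\|_2^2\le(1+\delta)/\pi$. The function $\psi(\omega)=(1-\phi(\omega))\omega^{-2k}$ satisfies $\|\psi\|_2+\|\psi'\|_2\le Ck$. It is therefore the Fourier transform of an even function $N$ with $\|N\|_1\le Ck$. Comparison of Fourier transforms gives, for $f\in\mathcal D$,

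$$f(0)-\int M(y)f(hy)\,dy=(-1)^kh^{2k}\int N(y)f^{(2k)}(hy)\,dy.$$

The absolute bias is thus at most $CkHh^{2k}$. With $h=k^{-3/(4k+1)}w_n\sim w_n$, its square is $O(r_n/k)$, and the variance is at most $(1+\delta+o(1))r_n/\pi$. This matches Theorem 4(b) as $\delta\to0$. ■

The factor $\pi/2$ is a ratio of frequencies. The least favourable perturbations for $\mathcal D$ use frequencies up to about $1/w_n$. For a pure cosine, Equation (1) at the origin is no weaker than the derivative bound, as one sees by letting $t\to0$. However, the exponentially small correction in Theorem 2 admits all frequencies up to about $\pi/(2w_n)$.

## 4. Nonnegative seeds and examples

### 4.1. *Nonnegative seeds*

The seeds used by MM are probability densities. To study such seeds we use a representation from Biane et al. (2001). Let $U_k=\sum_{s=1}^k\xi_s/s^2$, where the $\xi_s$ are independent standard exponential variables. Since

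$$\prod_{j\le k,\ j\ne s}\frac{j^2}{j^2-s^2}=2\lambda_{k,s},$$

the partial fraction expansion of the Laplace transform of $U_k$ shows that its density is

$$q_k(v)=2\sum_{s=1}^k\lambda_{k,s}s^2e^{-s^2v},\qquad v>0. \tag{14}$$

If $Y$ has density $K$ and is independent of $U_k$, then for $v>0$ and $\operatorname{Re}z>0$ it follows that

$$\int M_k(y)e^{-vy^2}dy=P(U_k/Y^2>v),\qquad E\,U_k^{z/2}=\Gamma(1+z/2)P_k(-z). \tag{15}$$

In this section $\Gamma$ denotes the gamma function.

**Theorem 6** *Under Equation (3), for every sequence of nonnegative seeds and nonrandom bandwidths,*

$$\liminf\ r_n^{-1}\sup_{f\in\mathcal L}E_f(\hat f_k(0)-f(0))^2>\frac12.$$

*Proof* If not, Theorem 4 shows that the ratio tends to $\frac12$ along a subsequence. By rescaling the seeds we may assume that the bandwidth is the $h$ of Equation (11), which depends on neither $a$ nor $\delta$. The maximal risk is then $(1+o(1))A/(nh)$.

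We first show that $M_k$ approaches $S(y)=\sin(\pi y)/(\pi y)$. At $f_0$,

$$nh\,V(\hat f_k(0))=\int M_k^2(y)f_0(hy)\,dy+O(h).$$

Since $f_0(hy)\to a$ uniformly for $|y|\le2k$, and $a<A$ is arbitrary, we get $\limsup\int_{|y|\le2k}M_k^2\le1$.

The bias at $f_{\theta_0}$ equals $(1-\theta_0\gamma)$ times the bias at $f_0$, plus $\theta_0(\int M_kg_k-1)$. Both biases are $O((nh)^{-1/2})=o(\theta_0)$. Hence $\int M_kg_k\to1$, and

$$\limsup\int_{|y|\le2k}(M_k-g_k)^2\le1-2+(1+\delta)=\delta.$$

Now $g_k\to G$ in $L_2$. Also $\|G-S\|_2^2\le\delta$, because $\int GS=\|S\|_2^2=1$. As $\delta$ is arbitrary, $\int_{|y|\le2k}(M_k-S)^2\to0$.

Nonnegativity of the seed gives $\|M_k\|_1\le2k$. Therefore, for every $v>0$,

$$\int M_k(y)e^{-vy^2}dy\to\int S(y)e^{-vy^2}dy=P\Big(\frac{\pi^2}{2Z^2}>v\Big),$$

where $Z$ is standard normal. By Equation (15), $U_k/Y_k^2$ converges in distribution to $\pi^2/(2Z^2)$, where $Y_k$ is drawn from the seed independently of $U_k$.

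The variables $U_k$ increase to a positive variable $U$ with finite mean, so the sequence $\ln|Y_k|$ is tight. Passing to a further subsequence, we obtain a positive variable $Y$, independent of $U$, such that $U/Y^2$ has the law of $\pi^2/(2Z^2)$.

Let $0<\operatorname{Re}z<1$. The last variable has a finite moment of order $\operatorname{Re}z/2$, so $EY^{-\operatorname{Re}z}<\infty$. By Equation (15), dominated convergence and Theorem 1(a),

$$2\Gamma(1+z/2)\,\eta(z)\,EY^{-z}=E\Big(\frac{\pi^2}{2Z^2}\Big)^{z/2}=\Big(\frac\pi2\Big)^z\,\frac{\Gamma((1-z)/2)}{\sqrt\pi}.$$

The left-hand side vanishes at every zero of $\zeta$ in this strip, and the right-hand side never vanishes. This is a contradiction. ■

### 4.2. *Examples*

The last theorem treats three familiar choices. Part (c) proves the positivity for the Cauchy seed that MM report, in their Note 1, being unable to establish. It also supplies the further seeds requested in their Section 5.

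**Theorem 7** (a) *Under Equation (3), the uniform seed with a suitable bandwidth has maximal risk over $\mathcal L$ at most $(\ln2+o(1))r_n$.*

(b) *Fix $k$ and $H\ge A(2\pi A)^{2k}$. For the Gaussian seed and any nonrandom bandwidths $h\to0$,*

$$\liminf_{n\to\infty}\ r_n^{-1}\sup_{f\in\mathcal D}E_f(\hat f_k(0)-f(0))^2\ge c\sqrt k,$$

*where $c>0$ is an absolute constant.*

(c) *Let $K$ be Student's density with $d>0$ degrees of freedom. If $d\le2$, then $M_k>0$ for every $k$. If $d>2$, then $M_k$ takes negative values for every $k\ge2$. For $d=2$ and fixed $k\ge2$, the bias at $0$ is $O(h^2)$ whenever $f$ is bounded and satisfies the Lipschitz condition of order $2$ at $0$.*

*Proof* (a) Apply Equation (13) and Theorem 1(a).

(b) Take $f_0$ with $a=A/2$, and put $f(y)=f_0(y)(1+\theta\cos\omega y)$ with $\theta=3H/(4a\omega^{2k})$. For $\omega>2\pi a$ its integral is $1$. For a sufficiently large fixed $\omega$, Leibniz's rule gives $f\in\mathcal D$ and $|f^{(2k)}(0)|\ge H/2$. Also $f(0)\ge A/2$.

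For the Gaussian seed, $b_k^{-1}\int t^{2k}K(t)\,dt=k!/2^k$. By Equation (12) and dominated convergence,

$$B^2\ge(1+o(1))\Big(\frac{H\,k!}{2^{k+1}}\Big)^2h^{4k},\qquad V\ge(1+o(1))\frac{A\|M_k\|_2^2}{2nh}.$$

Equation (15) gives $\int M_k(y)e^{-y^2}dy\ge P(U_1>Y^2)=3^{-1/2}$, so $\|M_k\|_2$ is bounded below by an absolute constant. Consequently

$$B^2+V\ge(B^2)^{1/(4k+1)}V^{4k/(4k+1)}\ge(c+o(1))(k!)^{2/(4k+1)}r_n,$$

and Stirling's formula gives the assertion.

(c) For a positive constant $c_d$,

$$s^{-1}K(y/s)=c_d\,s^2\,(s^2)^{-(2-d)/2}\,(s^2+y^2/d)^{-(d+1)/2}.$$

If $d\le2$, each of the last two factors is, as a function of $s^2$, the Laplace transform of a nonnegative measure. The second measure has a positive density. Thus $s^{-1}K(y/s)=s^2\int_0^\infty e^{-s^2v}\ell_y(v)\,dv$ with $\ell_y>0$. By Equation (14),

$$M_k(y)=\int_0^\infty q_k(v)\ell_y(v)\,dv>0.$$

If $d>2$ and $k\ge2$, then $\int y^2M_k(y)\,dy=P_k(2)K^*(2)=0$, because $\Delta_t^{2k}$ annihilates quadratics. Since $\int M_k=1$, the kernel must take negative values.

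If $d=2$, then $\ell_y(v)=(v/(2\pi))^{1/2}e^{-vy^2/2}$. For $k\ge2$ it follows that

$$\int y^2M_k(y)\,dy=E\,U_k^{-1}\le4E(\xi_1+\xi_2)^{-1}=4.$$

The assumptions on $f$ imply that $|\Delta_t^2f(0)|/t^2$ is bounded over all $t\ne0$. The bias equals $\int_0^\infty M_k(y)\Delta_{hy}^2f(0)\,dy$, which is therefore $O(h^2)$. ■

For comparison, Theorem 7 of MM gives bias $O(h^\alpha)$, $\alpha<1$, for the Cauchy seed.

## 5. Summary

Under Equation (3), replacing a bound on $f^{(2k)}$ by the Lipschitz condition at the point of estimation multiplies the minimax risk by a factor that tends to $\pi/2$. The family proposed by MM contains asymptotically minimax estimators for the larger class. For large $k$, changing the Gaussian seed reduces the asymptotic maximal risk by a factor of order at least $\sqrt k$, and the optimal seeds leave no first-order gain for any other method.

The result is asymptotic in the order as well as in the sample size. We have not found the constant for a fixed $k$, or the speed at which it approaches $1/2$. The best constant for nonnegative seeds lies in $(1/2,\ln2]$, and its value remains open.
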